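# PARTITIONS INTO SHATTERED SETS AND THE ENTROPY OF CONVEX CLASSES OF FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A class of functions of large entropy is known to shatter one large set. We prove theorems that partition the domain into shattered sets. If a convex class of $[0,1]$-valued functions on $n$ points is invariant under a transitive group and has $L_1$ entropy $L>0$ at scale $\varepsilon$, then the domain is a union of at most $K(n/L)\log^3(e/\varepsilon)$ sets, each shattered at scale $\varepsilon/16$. For convex classes without symmetry we partition the points at which prediction fails, and those at which least squares fits noise. Under transitive symmetry this gives a partition form of Elton's theorem with constants of optimal order.

*AMS subject classifications.* Primary 60C05; secondary 46B09, 37B40.
*Key words and phrases.* Shattering, metric entropy, paving, Elton's theorem.

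**1. Introduction.** When a class $\mathcal F$ of functions is too large to obey a uniform limit theorem, one would like to find a simple configuration that is responsible. For classes of sets the configuration is a shattered set, and it is supplied by the Sauer–Shelah lemma. For classes of functions the size of the oscillation must also be recorded. Throughout, $\Omega$ is a set of $n$ points, $\gamma$ is the uniform probability on $\Omega$, and $K$ denotes a universal constant whose value may vary.

DEFINITION 1.1. A class $\mathcal F$ of functions on $\Omega$ *$s$-shatters* a set $A$ if there are levels $\alpha(x)$, $x\in A$, such that for every $G\subset A$ some $f\in\mathcal F$ satisfies $f\le\alpha$ on $G$ and $f\ge\alpha+s$ on $A\setminus G$. The largest cardinality of such a set is $S_{\mathcal F}(s)$. For $A\subset\Omega$, we denote by $\chi(A,s)$ the least number of parts in a partition of $A$ into sets that are $s$-shattered by the *convex hull* of $\mathcal F$.

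Talagrand [18, 19] proved that, under a regularity condition and up to logarithms, $S_{\mathcal F}$ controls the Koltchinskii–Pollard entropy. Mendelson and Vershynin [13] found the optimal general bound: a $[0,1]$-valued class that contains $e^L$ functions which are $\varepsilon$-separated in $L_2(\gamma)$ must $(\varepsilon/K)$-shatter at least $L/(K\log(e/\varepsilon))$ points. Rudelson and Vershynin [16] removed the logarithm under regularity.

All these theorems extract *one* set. They leave open whether that set is exceptional, or whether the domain is made of such sets. The question is clearest when $\mathcal F$ is *homogeneous*, that is, invariant under a transitive group of permutations of $\Omega$. If $d$ points are shattered, random translates cover $\Omega$ by at most $(n/d)(1+\log d)$ shattered sets. Can the factor $\log d$ be avoided? In particular, if the entropy is proportional to $n$, does a bounded number of sets suffice? In Hilbert space, the analogous passage from extraction to partition is the passage from restricted invertibility [3] to the Kadison–Singer theorem [12].

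Our main result makes this passage for shattering. Its statement requires no symmetry.

THEOREM 1.2. *Let $\mathcal F$ be a class of $[0,1]$-valued functions on $\Omega$ and let $0<\varepsilon\le1$. Assume that $\mathcal F$ contains $e^L\ge2$ functions at mutual distances at least $\varepsilon$ in $L_1(\gamma)$. Then there is a function $t:\Omega\to[0,1]$, invariant under every permutation that preserves $\mathcal F$, such that $\int t\,d\gamma\ge\varepsilon/16$ and*

$$\forall s>0,\qquad \chi(\{t\ge s\},s)\le K\,\frac{\varepsilon}{s}\,\frac nL\left(\log\frac e\varepsilon\right)^3. \tag{1.1}$$

For a homogeneous class $t$ is constant, and no point is left out.

COROLLARY 1.3. *If, in addition, $\mathcal F$ is homogeneous, then*

$$\chi\left(\Omega,\frac{\varepsilon}{16}\right)\le K\,\frac nL\left(\log\frac e\varepsilon\right)^3. \tag{1.2}$$

When $\mathcal F$ is convex, we have $\operatorname{card}\{t\ge s\}\le S_{\mathcal F}(s)\chi(\{t\ge s\},s)$. Integrating (1.1) then gives

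$$L\le K\left(\log\frac e\varepsilon\right)^3\int_{\varepsilon/32}^1S_{\mathcal F}(s)\,\frac{ds}s .$$

Thus a bound of Talagrand's type, for convex classes and the $L_1$ distance, follows from Theorem 1.2 by counting points.

The bound (1.2) is optimal apart from the power of the logarithm. Indeed, divide $\Omega$ into $k$ equal blocks and take all $[0,1]$-valued functions that are constant on each block. At least $n/k$ sets are needed, while for small $\varepsilon$ one can take $L\ge k\log(e/\varepsilon)/K$. The best exponent therefore lies between 1 and 3, and we do not determine it.

Theorem 1.2 differs from the extraction theorems in using the convex hull and the $L_1$ distance. Both changes are necessary.

PROPOSITION 1.4. *For integers $q\ge2$ and $k\ge1$ there is a homogeneous class $\mathcal F$ of $\{0,1\}$-valued functions that $1$-shatters $n/q$ points and has the following properties. More than $k$ sets shattered by $\mathcal F$ itself, at any positive scale, are needed to cover $\Omega$. Moreover, $\chi(\Omega,s)\ge\sqrt k/2$ for $s>3/q$.*

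This class contains $\exp(n/8q)$ functions that are $1/(4q)$-separated in $L_1(\gamma)$, hence $1/(2\sqrt q)$-separated in $L_2(\gamma)$. Letting $k\to\infty$ shows that (1.2) fails without the convex hull. It also shows that separation $\varepsilon$ in $L_2$ guarantees no partition of this size at a scale larger than $12\varepsilon^2$.

Without symmetry one wants to know *which* points can be partitioned. We give two criteria that are tested point by point. The first is a partition form of the link between prediction and shattering found by Haussler, Littlestone and Warmuth [9].

THEOREM 1.5. *Let $\mathcal F$ be $[0,1]$-valued, and let $X$ be a random element of $\mathcal F$ taking finitely many values. Let $W$, independent of $X$, contain each point of $\Omega$ independently with probability $p>0$. Let $e(x)$ be the infimum of $E|X(x)-g|$ over all functions $g$ of $W$ and $X|_W$. Then, for $0<\varepsilon\le1$,*

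$$\chi\left(\{x;\,e(x)\ge\varepsilon\},\frac\varepsilon4\right)\le\frac K{p\varepsilon}\left(\log\frac e\varepsilon\right)^2 .$$

The second criterion needs no boundedness and loses no logarithm. We denote by $\sigma=(\sigma_x)$ a family of independent symmetric signs.

THEOREM 1.6. *Let $\mathcal F\subset\mathbb R^\Omega$ be nonempty, closed and convex, and let $\lambda>0$. Let $\hat f$ be the point of $\mathcal F$ nearest to $\lambda\sigma$ in the Euclidean distance, and set $b(x)=E\sigma_x\hat f(x)$. Then*

$$\forall s>0,\qquad\chi(\{b\ge s\},s)\le K\lambda/s .$$

Both the number of sets and the scale have the optimal order. For the class of constant functions, $b=\lambda/n$ and $n$ sets are needed. For $[0,2s]^\Omega$ with $\lambda\ge2s$, we have $b=s$.

Elton's theorem [4] states that vectors with a large Rademacher average contain a proportional subset equivalent to the basis of $\ell_1$. Its optimal constants were found in [13]. Under symmetry we obtain a partition with constants of the same order.

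COROLLARY 1.7. *Let $v_1,\dots,v_n$ lie in the unit ball of a real normed space, with $E\|\sum\sigma_iv_i\|\ge\delta n>0$. Assume that $a\mapsto\|\sum a_iv_i\|$ is invariant under a transitive group of permutations of the coordinates. Then $\{1,\dots,n\}$ can be partitioned into at most $K/\delta^2$ sets $A$ such that, for all real $a_i$,*

$$\Big\|\sum_{i\in A}a_iv_i\Big\|\ge\frac\delta4\sum_{i\in A}|a_i| .$$

PROOF. The class $\mathcal F=\{(v^*(v_i))_i;\ \|v^*\|\le1\}$ is compact, convex and homogeneous. Take $\lambda=1/\delta$. Since $\hat f$ maximizes $\langle\sigma,f\rangle-\|f\|_2^2/(2\lambda)$, we have $\langle\sigma,\hat f\rangle\ge\|\sum\sigma_iv_i\|-\delta n/2$. Hence the constant function $b$ is at least $\delta/2$. Apply Theorem 1.6 with $s=\delta/2$. On each part, test $\sum a_iv_i$ against the difference of the two functionals that correspond to $G=\{a_i<0\}$ and to its complement. $\square$

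A subset of $\mathbb Z$ is *syndetic* if it meets every interval of some fixed length.

COROLLARY 1.8. *Let $U$ be a linear isometry of a real Banach space onto itself, and let $v$ satisfy $\limsup_n n^{-1}E\|\sum_{k=1}^n\sigma_kU^kv\|>0$. Then $\mathbb Z$ is a finite union of syndetic sets, along each of which $(U^kv)$ is equivalent to the basis of $\ell_1$.*

*Consequently, a homeomorphism $\Theta$ of a compact metric space has positive topological entropy if and only if, for some continuous real function $f$, the sequence $(f\circ\Theta^k)_{k\in\mathbb Z}$ is a finite union of sequences equivalent to the basis of $\ell_1$.*

Kerr and Li [11], following Glasner and Weiss [6], proved that positive entropy is equivalent to the existence of a continuous $f$ whose orbit is equivalent to the basis of $\ell_1$ along one set of positive density. Corollary 1.8 accounts for the entire orbit.

All three theorems rest on one partition principle, Proposition 2.1. Its proof descends from the shifting proofs of the Sauer–Shelah lemma [1, 5]. It also uses an idea from the recent solution of the Komlós conjecture by Guo, Fang and Lu [7], as simplified by Karingula and Lovett [10]: one sorts a distribution in each direction, and makes the choices while undoing the sorts. Here the choice is among $r$ colors rather than two signs, its cost is of order $1/r$, and a single choice serves every pattern $G$ in Definition 1.1. The proof does not give an efficient algorithm.

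**2. The conditioning argument.** We first prove Proposition 1.4. Let $\Omega$ consist of the $k$-element subsets of $\{1,\dots,qk\}$. A *star* is a set $\{x\in\Omega;\,a\in x\}$, and it has $n/q$ points. Let $\mathcal F$ consist of the indicators of the subsets of stars. Every star is $1$-shattered, and every set shattered by $\mathcal F$ lies in a star. Since $q\geq2$, no $k$ stars cover $\Omega$.

If $A$ is $s$-shattered by the convex hull, some function of the convex hull is at least $s$ on $A$. Hence there is a probability $\mu$ on $\{1,\dots,qk\}$ with $\mu(x)\ge s$ for all $x\in A$. Consider $r$ probabilities $\mu_1,\dots,\mu_r$. At least $qk/2$ points $a$ satisfy $\sum_l\mu_l(\{a\})\le2r/(qk)$. Choose $x$ uniformly among the $k$-element sets of such points. Then $\mu_l(x)$ has mean at most $2/q$ and variance at most $4r/(q^2k)$, so it exceeds $3/q$ with probability at most $4r/k$. If $4r^2<k$, some $x$ therefore has $\mu_l(x)\le3/q$ for every $l$. This proves the proposition.

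We now state the partition principle. We write $[q]=\{1,\dots,q\}$, and $Z_{-x}$ for a vector $Z$ deprived of its coordinate $x$. Shannon entropy, differential entropy and mutual information are denoted by $H$, $h$ and $I$. Logarithms are natural.

PROPOSITION 2.1. *Let $q$ be even, let $Z$ be a random element of $[q]^\Omega$, and let $\omega$ be a random variable taking finitely many values. Denote by $\mathcal S(\omega)$ the support of the conditional law of $Z$, and set*

$$D(x)=\log q-H(Z_x\mid Z_{-x},\omega).$$

*For every $r\ge1$ there are a nonrandom partition $A_1,\dots,A_r$ of $\Omega$ and random elements $T^1,\dots,T^r$ of $[q]^\Omega$, defined jointly with a copy of $\omega$, with the following two properties. First, for every outcome, every $l$ and every $G\subset\Omega$, some $z\in\mathcal S(\omega)$ satisfies*

$$z_x\le T^l_x\quad(x\in G),\qquad z_x\ge q+1-T^l_x\quad(x\notin G). \tag{2.1}$$

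*Second,*

$$x\in A_l\quad\Longrightarrow\quad E\,\frac{T^l_x-1}q\le2D(x)+\frac2r. \tag{2.2}$$

Thus, if each coordinate is nearly uniform given the others, the support comes close on average to every corner of the cube $[q]^{A_l}$. The estimate (2.2) holds at every point and does not involve $n$. The proof is postponed to Section 3.

We shall use (2.1) through the following *averaging remark*. Let $\alpha,\beta$ be random functions on a set $A$, defined on a finite probability space. Suppose that for every outcome and every $G\subset A$, some $f_G\in\operatorname{conv}\mathcal F$ satisfies $f_G\le\alpha$ on $G$ and $f_G\ge\beta$ on $A\setminus G$. We do not require $\alpha\le\beta$. Then the functions $Ef_G$ show that $\operatorname{conv}\mathcal F$ $s$-shatters $\{x\in A;\,E\beta(x)-E\alpha(x)\ge s\}$.

To bring a class of functions within reach of Proposition 2.1, we add uniform noise. A *noisy copy* of a random function $X$ is $Y=X+\xi$, where $\xi$ is uniform on $[0,\lambda]^\Omega$ and independent of everything else.

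PROPOSITION 2.2. *Let $X\in\operatorname{conv}\mathcal F$ and $\omega$ take finitely many values. Assume that, given $\omega$, each $X(x)$ stays in an interval of length $\lambda$. Let $X'$ be a conditionally independent copy of $X$ given $\omega$, let $Y$ be a noisy copy of $X$, and set*

$$d(x)=E|X(x)-X'(x)|,\qquad J(x)=I(Y_x;Y_{-x}\mid\omega).$$

*Then, for every integer $r\ge1$ and every $s>0$,*

$$\chi\big(\{d-20\lambda J-20\lambda/r\ge s\},\,s\big)\le r. \tag{2.3}$$

PROOF. Fix $x$ and a value of $\omega$. The conditional density of $Y_x$ is $\varphi/\lambda$, where

$$\varphi(y)=P(y-\lambda\le X(x)\le y\mid\omega).$$

We have $\int\varphi=\lambda$ and $\int\varphi^2=E((\lambda-|X(x)-X'(x)|)_+\mid\omega)$, so that

$$\int\varphi(1-\varphi)=E\big(\min(|X(x)-X'(x)|,\lambda)\mid\omega\big). \tag{2.4}$$

Call this number $d_\omega$. By the hypothesis, $Ed_\omega=d(x)$. The support of $\varphi$ is an interval of length at most $2\lambda$, on which the distribution function is strictly increasing. Let $Q=Q_{x,\omega}$ be its inverse. We claim that

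$$\forall u\in[0,1],\qquad Q(1-u)-Q(u)-\lambda\ge d_\omega-8\lambda u. \tag{2.5}$$

If $u\le1/2$, let $B=[Q(u),Q(1-u)]$ and denote its length by $|B|$. Then

$$d_\omega\le\int_{B^c}\varphi+\int_B(1-\varphi)=2u\lambda+|B|-(1-2u)\lambda,$$

which gives (2.5). If $u>1/2$, the left-hand side of (2.5) is at least $-3\lambda$ and the right-hand side is at most $-3\lambda$.

Take $q=2r$ and $Z_x=\lceil q\,Q_{x,\omega}^{-1}(Y_x)\rceil$. Given $\omega$, this variable is uniform on $[q]$. Therefore $D(x)=I(Z_x;Z_{-x}\mid\omega)\le J(x)$. If $z\in\mathcal S(\omega)$, then, since $Y-\lambda\le X\le Y$, some value $f$ of $X$ satisfies

$$\forall x,\qquad Q_{x,\omega}((z_x-1)/q)-\lambda\le f(x)\le Q_{x,\omega}(z_x/q).$$

Apply Proposition 2.1, and for $x\in A_l$ put $u_x=T^l_x/q$. By (2.1), the averaging remark applies on $A_l$ with

$$\alpha(x)=Q_{x,\omega}(u_x),\qquad\beta(x)=Q_{x,\omega}(1-u_x)-\lambda .$$

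By (2.2), $Eu_x\le2J(x)+5/(2r)$. Now (2.5) gives (2.3). $\square$

It remains to choose $\omega$ so that the coordinates are nearly independent ($J$ small) but still uncertain ($d$ large). We reveal a random number of noisy copies. Conditioning on a random amount of data to reduce correlations is a device of Montanari [14] and of Raghavendra and Tan [15]. The use of conditional uncertainty in packing bounds goes back to Haussler [8].

Let $X$ be $[0,1]$-valued and take finitely many values. Let $Y,Y^1,Y^2,\dots$ be noisy copies with independent noises. Let $V_m$ be the set of values $f$ of $X$ such that $f\le Y^k\le f+\lambda$ for all $k\le m$. Given $Y^1,\dots,Y^m$, the law of $X$ is its original law conditioned on the set $V_m$. Hence, for the pair $(X,Y)$, conditioning on these copies is the same as conditioning on $V_m$.

Denote by $d_m,J_m$ the functions $d,J$ for $\omega=V_m$. The hypothesis of Proposition 2.2 holds if $m\ge1$ or $\lambda\ge1$. If $m$ is itself chosen at random, independently, and $\omega=(m,V_m)$, then $d$ and $J$ are the averages of $d_m$ and $J_m$. Finally, set

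$$i_m(x)=h(Y_x\mid V_m)-\log\lambda\ge0,\qquad\ell=\log(e/\varepsilon).$$

LEMMA 2.3. *For all $m\ge0$, $x\in\Omega$ and $0<\varepsilon\le1$,*

$$J_m(x)\le i_m(x)-i_{m+1}(x), \tag{2.6}$$

$$\lambda\,i_m(x)\le2\ell\,(d_m(x)+\varepsilon). \tag{2.7}$$

PROOF. The right-hand side of (2.6) equals $I(Y_x;Y^{m+1}\mid Y^1,\dots,Y^m)$. It can only decrease if $Y^{m+1}$ is replaced by $Y^{m+1}_{-x}$. The result is $J_m(x)$, because $(Y_x,Y_{-x}^{m+1})$ is itself a noisy copy of $X$.

With $\varphi$ as above, $\lambda i_m(x)=E\int\varphi\log(1/\varphi)$. Where $\varphi\ge e^{-\ell}$, convexity gives $\log(1/\varphi)\le2\ell(1-\varphi)$. Where $0<\varphi<e^{-\ell}$, the integrand is at most $\ell e^{-\ell}\le\ell\varepsilon$, and this set is contained in $[0,1]\cup[\lambda,\lambda+1]$. The identity (2.4) holds without any assumption on the range of $X(x)$, and (2.7) follows. $\square$

PROOF OF THEOREM 1.2. We first localize, as in Lemma 2.2 of [19]. Distances are in $L_1(\gamma)$. Let $\mathcal Z_0$ be the given family, and let $\mathcal Z_{j+1}$ be a maximal $2^{j+1}\varepsilon$-separated subset of $\mathcal Z_j$. After at most $2\ell$ steps one function remains. So there are $j$ and $f_0\in\mathcal Z_{j+1}$ such that at least $\exp(L/2\ell)$ elements of $\mathcal Z_j$ lie within $2^{j+1}\varepsilon$ of $f_0$. Apply to these elements the map $f\mapsto f_0+2^{-j}(f-f_0)$. We obtain an $\varepsilon$-separated family $\mathcal Z\subset\operatorname{conv}\mathcal F$, of diameter at most $4\varepsilon$, with

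$$L':=\log\operatorname{card}\mathcal Z\ge L/(2\ell).$$

Let $X$ be uniform on $\mathcal Z$, and choose

$$M=\lceil1600\,\ell\rceil,\qquad\lambda=\frac{20Mn\ell\varepsilon}{L'}\le K\ell^3\,\frac{\varepsilon n}L .$$

Since $\int d_0\,d\gamma\le4\varepsilon$, (2.7) gives

$$\lambda\int i_0\,d\gamma\le10\,\ell\varepsilon. \tag{2.8}$$

By subadditivity of entropy, for $m\le M$,

$$I(X;Y^1,\dots,Y^m)\le M\sum_xi_0(x)\le L'/2 .$$

Given these copies, $X$ is uniform on $V_m$. Hence $E\log\operatorname{card}V_m\ge L'/2$, and $\operatorname{card}V_m\ge2$ with probability at least $1/2$. Two independent uniform elements of $V_m$ thus differ with probability at least $1/4$. By separation,

$$\int d_m\,d\gamma\ge\varepsilon/4. \tag{2.9}$$

Take $m$ uniform on $\{1,\dots,M\}$ and $\omega=(m,V_m)$. By (2.6), $J\le i_0/M$. Therefore (2.8) and (2.9) yield

$$\int(d-20\lambda J)\,d\gamma\ge\frac\varepsilon4-\frac{200\,\ell\varepsilon}M\ge\frac\varepsilon8. \tag{2.10}$$

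Let $g$ be an independent uniform element of the group of permutations that preserve $\mathcal F$. Replace $X$ by $X\circ g$ and $\omega$ by $(g,\omega)$. This replaces $d$ and $J$ by their averages over the group. It preserves (2.10) and the hypothesis of Proposition 2.2.

Set $t=\frac12(d-20\lambda J)_+$. This function is invariant, $\int t\,d\gamma\ge\varepsilon/16$, and $t\le\min(1,\lambda)$. If $s>\lambda$, the set $\{t\ge s\}$ is empty. Otherwise (2.3), with $r=\lceil20\lambda/s\rceil\le21\lambda/s$, gives (1.1). $\square$

PROOF OF THEOREM 1.5. Let $\theta=1/(320\ell)$, and let $M$ be the least integer with $(1+\theta)^{-M}\le\theta\varepsilon$. Then $M\le K\ell^2$. Take $\lambda=M/p\ge1$. The noisy copies can be realized as

$$Y^k_x=u^k_x+\lambda\mathbf 1_{\{u^k_x<X(x)\}},$$

where the $u^k_x$ are uniform on $[0,\lambda]$, independent of each other and of $X$. The first $M$ copies then use $X$ only on $\{x;\,\min_{k\le M}u^k_x<1\}$. This set contains each point independently with probability at most $p$, so we may couple it inside $W$. For $m\le M$, a sample from the conditional law of $X$ given $V_m$ is therefore a randomized predictor based on $W$ and $X|_W$. Hence $d_m(x)\ge e(x)$.

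Choose $m\in\{0,\dots,M\}$ with probabilities $\pi_m$ proportional to $(1+\theta)^m$, and let $\omega=(m,V_m)$. Then $\pi_0\le\theta\varepsilon$ and $\pi_m-\pi_{m-1}\le\theta\pi_m$. At a point where $e(x)\ge\varepsilon$, (2.7) gives $\lambda i_m\le4\ell d_m\le4\ell$. Summing (2.6) by parts, we get at this point

$$20\lambda J\le20\lambda\Big(\pi_0i_0+\theta\sum_m\pi_mi_m\Big)\le80\,\ell\theta(\varepsilon+d)\le\frac d2 .$$

Thus $d-20\lambda J\ge\varepsilon/2$ there. Apply (2.3) with $r=\lceil80\lambda/\varepsilon\rceil$. $\square$

For Theorem 1.6, near independence comes from a preliminary partition. We use a known fact about nonnegative matrices (see [2]; the weighted argument below is due to K. Ball).

LEMMA 2.4. *Let $a(x,y)\ge0$ be given for distinct $x,y$ in a finite set, with $\sum_ya(x,y)\le\rho$ for all $x$, where $\rho>0$. For every $k$, the set has a partition into $k$ parts $B$ such that $\sum_{y\in B\setminus\{x\}}a(x,y)\le4\rho/k$ whenever $x\in B$.*

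PROOF. Enlarge the entries and add a diagonal, so that all entries are positive and all row sums equal $2\rho$. There are weights $w_x>0$ with $\sum_yw_ya(y,x)=2\rho w_x$. Choose a partition that minimizes the sum of $w_xa(x,y)$ over ordered pairs of distinct points in the same part. Moving $x$ cannot decrease this sum. So the sum of $w_xa(x,y)+w_ya(y,x)$ over the other points $y$ of its part is at most the average over the $k$ parts, which is at most $4\rho w_x/k$. $\square$

PROOF OF THEOREM 1.6. By scaling, assume $\lambda=1$. Let $\psi$ be the extension of $\sigma\mapsto\hat f$ to $[-1,1]^\Omega$ that is affine in each variable. Its values lie in $\mathcal F$. For a function on a discrete cube, let $\partial_x$ denote half the difference between its values when the coordinate $x$ equals $1$ and when it equals $-1$.

The projection $\Pi$ onto a closed convex set satisfies $\|\Pi u-\Pi v\|_2^2\le\langle u-v,\Pi u-\Pi v\rangle$. Consequently,

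$$E\|\partial_x\hat f\|_2^2\le E(\partial_x\hat f)(x)=b(x).$$

In particular $b\le1$, and we may assume $s\le1$. Write the Walsh expansion

$$(\partial_x\hat f)(x)=\sum_{C\not\ni x}c_x(C)\prod_{y\in C}\sigma_y,\qquad c_x(\varnothing)=b(x).$$

Order $\Omega$. For distinct $x,y$ in $\{b\ge s\}$, define

$$a(x,y)=b(x)^{-2}\Big(E\,(\partial_x\hat f)(y)^2+\sum_{C;\,\min C=y}c_x(C)^2\Big).$$

Then $\sum_ya(x,y)\le b(x)^{-2}E\|\partial_x\hat f\|_2^2\le1/s$. Put $\eta=1/600$. Lemma 2.4 divides $\{b\ge s\}$ into at most $K/s$ sets $B$, within which all row sums are at most $\eta^2$. It suffices to show that $\chi(B,s)\le32$.

Let $\zeta$ be uniform on $\{-1,1\}^B$. Let $f_\zeta\in\mathcal F$ be the value of $\psi$ at the vector equal to $s\zeta_y/b(y)$ on $B$ and to $0$ elsewhere. Define $R(\zeta)\in\mathbb R^B$ by

$$f_\zeta|_B=s\,(\zeta+R(\zeta)).$$

This substitution removes the Walsh terms whose index is not contained in $B$, and does not increase the absolute values of the other coefficients. The constant term of $(\partial_xR)(x)$ is $c_x(\varnothing)/b(x)-1=0$. Therefore

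$$E\|\partial_xR\|_2^2\le\sum_{y\in B\setminus\{x\}}a(x,y)\le\eta^2. \tag{2.11}$$

The vector $R$ need not be uniformly small, so we condition on a blurred version of it. Let $\xi\in\mathbb R^B$ be independent of $\zeta$, with independent coordinates of density $8\cos^2(4\pi u)$ on $[-1/8,1/8]$. Each coordinate has Fisher information $64\pi^2$. If $\nu$ is the density of $\xi$, then, as in [17], the total variation distance between $\xi$ and $\xi+v$ is at most

$$\frac12\int|\langle v,\nabla\nu\rangle|\le\frac12\left(\int\frac{\langle v,\nabla\nu\rangle^2}\nu\right)^{1/2}=4\pi\|v\|_2 .$$

Let $\omega$ be $R(\zeta)+\xi$ rounded in each coordinate to a nearest multiple of $1/4$. Then $\|\omega-R(\zeta)\|_\infty\le1/4$. Given $\zeta_{-x}$, the two laws of $\omega$ corresponding to $\zeta_x=\pm1$ are at distance at most $8\pi\|\partial_xR\|_2$.

The information that an observation carries about a fair bit is at most $\log2$ times this distance. Indeed, the entropy of $(u,1-u)$ is at least $(1-|2u-1|)\log2$. By (2.11),

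$$\log2-H(\zeta_x\mid\zeta_{-x},\omega)\le8\pi\eta\log2\le18\eta .$$

Apply Proposition 2.1 on $B$, with $q=2$, $Z=(\zeta+3)/2$ and $r=32$. For $x\in A_l$ we get $ET^l_x\le1+36\eta+1/16\le9/8$. By (2.1), the averaging remark applies with

$$\alpha(x)=s\big(\omega(x)+\tfrac14+2T^l_x-3\big),\qquad\beta(x)=s\big(\omega(x)-\tfrac14+3-2T^l_x\big).$$

Since $E\beta(x)-E\alpha(x)=s(11/2-4ET^l_x)\ge s$, each $A_l$ is $s$-shattered. $\square$

PROOF OF COROLLARY 1.8. Assume $\|v\|=1$. For some $\delta>0$ and infinitely many $n$, the Rademacher average is at least $\delta n$. For such $n$, consider the seminorm

$$N(a)=\max_j\Big\|\sum_{k=1}^na_{k+j}U^kv\Big\|,$$

where the indices of $a$ are taken modulo $n$. It is invariant under cyclic shifts. Corollary 1.7 gives a partition of $\{1,\dots,n\}$ into $r\le K/\delta^2$ parts, on each of which $N(a)\ge\delta\|a\|_1/4$.

Fix $m$, and take $\lfloor n/m\rfloor$ disjoint intervals of length $m$. Call an interval bad for a part if their intersection supports a vector $a$ with $\|a\|_1=1$ and $\|\sum a_kU^kv\|<\delta/8$. Suppose that $\kappa$ intervals are bad for one part, and add the corresponding vectors. A cyclic shift cuts at most one interval, and $U$ is an isometry. Hence $\kappa\delta/4\le\kappa\delta/8+1$, that is, $\kappa\le8/\delta$. For large $n$, some interval is therefore bad for no part.

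Since $m$ is arbitrary, compactness gives an $r$-coloring of $\mathbb Z$ in which every color satisfies the lower $\ell_1$ estimate with constant $\delta/8$. These colorings form a closed shift-invariant set. In a point of a minimal subsystem, every color that occurs is syndetic.

If $\Theta$ has positive entropy, take the function provided by the theorem of [11] quoted in Section 1. Its Rademacher averages grow linearly, and so do those of its real or imaginary part. The first assertion then applies to composition with $\Theta$. Conversely, a finite union of $\ell_1$ sequences has linearly growing Rademacher averages. The first assertion gives an $\ell_1$ sequence along a syndetic set, hence along a set of positive density, and [11] shows that the entropy is positive. $\square$

**3. Proof of the partition principle.** Let $\Sigma$ be a finite alphabet, and let $P$ be the law of a pair $(\omega,Z)$ with $Z\in\Sigma^\Omega$. A *line in direction $y$* is obtained by fixing $\omega$ and all coordinates other than $y$. Suppose that $\Sigma$ is divided into blocks, each carrying an order. To *sort $P$ in direction $y$* is to rearrange its masses in nonincreasing order within every block of every such line.

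LEMMA 3.1. *Sorting in direction $y$ preserves the law of $(\omega,Z_{-y})$. For every $x$, it does not decrease $H(Z_x\mid Z_{-x},\omega)$.*

PROOF. The mass of each line is unchanged, which is the first assertion. Sorting permutes the masses of $P$, so it preserves $H(\omega,Z)$. It is therefore enough to show that $H(\omega,Z_{-x})$ does not increase. This is clear for $x=y$.

Let $x\ne y$. Fix $\omega$, the coordinates other than $x$ and $y$, and one block. The corresponding masses form a matrix whose rows are indexed by the value at $x$ and whose columns are indexed by the block. Sorting rearranges each row. Afterwards, the first $k$ columns have at least as much mass as any $k$ columns had before, and the total mass is the same. So the new column sums majorize the old ones. By concavity, the sum of $-c\log c$ over the column sums $c$ does not increase. Summing over all these matrices completes the proof. $\square$

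PROOF OF PROPOSITION 2.1. There are three steps. The first makes each point of the support a certificate for (2.1). The other two choose the partition.

*Step* 1. Divide $[q]$ into the ordered pairs $(q+1-k,\,k)$, $k\le q/2$. Thus sorting puts the smaller of the two masses at $k$. Sort the law of $(\omega,Z)$ once in each direction, and call the result $P^*$.

We claim that every $(\omega,T)$ in the support of $P^*$ has property (2.1), with $T$ in place of $T^l$. Fix $G$ and undo the sorts in reverse order. When the sort in direction $x$ is undone, replace $T_x$ by an element of $\{T_x,q+1-T_x\}$, so as to stay in the support of the preceding law.

If $T_x\le q/2$, the smaller of the two masses is positive, so both choices are available. We take $T_x$ if $x\in G$, and $q+1-T_x$ otherwise. If $T_x>q/2$, at least one choice is available, and either one satisfies $q+1-T_x\le z_x\le T_x$. At the end we have a point $z\in\mathcal S(\omega)$ that satisfies (2.1). This proves the claim.

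By Lemma 3.1, under $P^*$ the law of $\omega$ is unchanged, and the conditional entropy of the coordinate $x$ is at least $\log q-D(x)$.

*Step* 2. Given $\omega$, take $r$ independent samples from $P^*$. We view them as one element of $\Sigma^\Omega$, where $\Sigma=[q]^r$. Let $P_0$ be its joint law with $\omega$, and let $N=q^r$. Under $P_0$, the entropy of the coordinate $x$ given $\omega$ and the other coordinates is at least $\log N-rD(x)$.

Number the letters of $\Sigma$ from $1$ to $N$, and regard $\Sigma$ as a single block. Identify $\Omega$ with $\{1,\dots,n\}$, and let $P_x$ be obtained by sorting $P_{x-1}$ in direction $x$. Let $(\omega,\kappa)$ have law $P_n$, with each $\kappa_x$ read as a number in $[N]$. By Lemma 3.1, and because conditioning decreases entropy,

$$H(\kappa_x)\ge\log N-rD(x).$$

For any function $g$ on $[N]$, Jensen's inequality gives $Eg(\kappa_x)+H(\kappa_x)\le\log\sum_ke^{g(k)}$. Take $g(k)=\frac12\log(N/k)$. Since $\sum_{k\le N}\sqrt{N/k}\le2N$, we obtain

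$$E\log\frac N{\kappa_x}\le2rD(x)+2. \tag{3.1}$$

*Step* 3. We undo the sorts of Step 2 and choose a color for each point as we reach it. We construct random words $w^n,w^{n-1},\dots,w^0$, all functions of $(\omega,\kappa)$, with two properties: $(\omega,w^x)$ lies in the support of $P_x$, and $w^x$ agrees with $\kappa$ at the coordinates $1,\dots,x$. Start with $w^n=\kappa$.

Suppose that $w^x$ has been constructed. Let $B\subset[q]^r$ be the random set of letters which, when substituted at the coordinate $x$ of $(\omega,w^x)$, give a point in the support of $P_{x-1}$. On this line, the $\kappa_x$th largest mass of $P_{x-1}$ equals $P_x(\omega,w^x)$, which is positive. Hence $\operatorname{card}B\ge\kappa_x$.

For $l\le r$, let $\tau_l$ be the smallest $l$th component of a letter of $B$. Then

$$\kappa_x\le\operatorname{card}B\le\prod_{l\le r}(q+1-\tau_l)\le N\exp\Big(-\sum_{l\le r}\frac{\tau_l-1}q\Big).$$

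By (3.1), there is a *nonrandom* index $l(x)$ such that

$$E\,\frac{\tau_{l(x)}-1}q\le2D(x)+\frac2r. \tag{3.2}$$

Define $w^{x-1}$ by substituting at $x$ the first letter of $B$ whose $l(x)$th component equals $\tau_{l(x)}$. Both properties are preserved, and the coordinate $x$ is never changed again.

Finally, let $A_l=\{x;\,l(x)=l\}$, and let $T^l_x$ be the $l$th component of the letter $w^0_x$. Since $(\omega,w^0)$ lies in the support of $P_0$, each $(\omega,T^l)$ lies in the support of $P^*$. Step 1 gives (2.1), and (3.2) is (2.2). The variable $\omega$ has kept its original law throughout. $\square$

## REFERENCES

[1] ALON, N. (1983). On the density of sets of vectors. *Discrete Math.* **46** 199–202.

[2] BERMAN, K., HALPERN, H., KAFTAL, V. and WEISS, G. (1988). Matrix norm inequalities and the relative Dixmier property. *Integral Equations Operator Theory* **11** 28–48.

[3] BOURGAIN, J. and TZAFRIRI, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* **57** 137–224.

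[4] ELTON, J. (1983). Sign-embeddings of $\ell_1^n$. *Trans. Amer. Math. Soc.* **279** 113–124.

[5] FRANKL, P. (1983). On the trace of finite sets. *J. Combin. Theory Ser. A* **34** 41–45.

[6] GLASNER, E. and WEISS, B. (1995). Quasi-factors of zero-entropy systems. *J. Amer. Math. Soc.* **8** 665–686.

[7] GUO, S., FANG, E. X. and LU, J. (2026). Vector balancing via directional total variation. arXiv:2609.11189.

[8] HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

[9] HAUSSLER, D., LITTLESTONE, N. and WARMUTH, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* **115** 248–292.

[10] KARINGULA, S. R. and LOVETT, S. (2026). An elementary proof of the Komlós conjecture. arXiv:2609.20979.

[11] KERR, D. and LI, H. (2003). Positive topological entropy and $\ell_1$. arXiv:math/0303161.

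[12] MARCUS, A. W., SPIELMAN, D. A. and SRIVASTAVA, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* **182** 327–350.

[13] MENDELSON, S. and VERSHYNIN, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* **152** 37–55.

[14] MONTANARI, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommun.* **19** 385–403.

[15] RAGHAVENDRA, P. and TAN, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms* 373–387.

[16] RUDELSON, M. and VERSHYNIN, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* **164** 603–648.

[17] SMIRNOV, G. and VERSHYNIN, R. (2026). Discrepancy and Fisher information. arXiv:2605.13107.

[18] TALAGRAND, M. (1992). Type, infratype and the Elton–Pajor theorem. *Invent. Math.* **107** 41–59.

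[19] TALAGRAND, M. (2003). Vapnik–Chervonenkis type conditions and uniform Donsker classes of functions. *Ann. Probab.* **31** 1565–1582.
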